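\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nrm}[1]{\lVert#1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\MEM}{\mathrm{MEM}}
\newcommand{\SEP}{\mathrm{SEP}}

\title{Separation using quantum membership oracles: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of van Apeldoorn, Gily\'en, Gribling, and de~Wolf that $\tO(1)$ quantum membership queries suffice to separate a point from a convex set in $\R^n$. A convex function lies above its tangent plane, so their mean absolute difference on a symmetric grid equals the average of the function on the grid minus its value at the center. This one number controls the error of Jordan's gradient algorithm, and it is small for a random center. Applying this to the gauge of the set proves the theorem, with no smoothing, Laplacian, finite-difference gradient, or height function. The query bound is that of the original theorem, and the tolerated membership error scales as $n^{-3}$ instead of $n^{-9/2}$.
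\end{abstract}

\section{Introduction}

Convex optimization is one of the few general continuous problems with a provable quantum advantage in query complexity. In the black-box model of Gr\"otschel, Lov\'asz, and Schrijver~\cite{GLS}, the task is to optimize a linear function over an unknown convex set $K\subseteq\R^n$ with $B(0,r)\subseteq K\subseteq B(0,R)$. A \emph{membership} query reveals whether a point lies in~$K$. A \emph{separation} query also supplies, for a point outside $K$, a hyperplane between that point and~$K$.

Cutting-plane methods optimize with $\tO(n)$ separation queries~\cite{LSW}.\footnote{The notation $\tO(\cdot)$ suppresses factors polylogarithmic in $n$, $R/r$, and the inverse error parameters.} Lee, Sidford, and Vempala~\cite{LSV} answered one separation query with $\tO(n)$ classical membership queries. Van Apeldoorn, Gily\'en, Gribling, and de~Wolf~\cite{AGGW}, and independently Chakrabarti, Childs, Li, and Wu~\cite{CCLW}, showed that $\tO(1)$ quantum queries are enough. Optimization therefore takes $\tO(n^2)$ classical or $\tO(n)$ quantum membership queries. Nearly matching lower bounds were recently proved in both the classical~\cite{Vempala} and the quantum~\cite{ACF,Childs} setting.

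Our main result (Section~\ref{sec:sep}) is a simpler proof of the quantum reduction from separation to membership, in the full quantitative form of~\cite[Theorem~23]{AGGW}. We keep the plan of the earlier proofs: describe $K$ by a convex Lipschitz function~$f$, move to a random nearby point~$z$, and run Jordan's gradient algorithm~\cite{Jordan} on a small grid around~$z$. The difficulty is that $f$ need not be smooth. In~\cite{CCLW} the function is mollified and its second derivatives are estimated. In~\cite{AGGW} a discrete Laplacian is used to show that $f$ is uniformly close to a linear function whose slope is a finite-difference gradient, and then again to show that this slope is close to a subgradient.

We avoid both routes (Section~\ref{sec:subgrad}). Jordan's algorithm only needs $f$ to be close to linear \emph{in mean} over the grid. If $g$ is any subgradient at $z$ and $u$ is a random displacement of mean zero, then
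\[
\E_u\big|f(z+u)-f(z)-\ip{g}{u}\big|=\E_u f(z+u)-f(z),
\]
because the expression inside the absolute value is nonnegative. The subgradient has disappeared from the right-hand side. When $z$ is uniform in a much larger cube, $z+u$ and $z$ have almost the same distribution, and this makes the right-hand side small on average.

For $f$ we take the gauge of $K$ instead of the height function of~\cite{LSV,AGGW,CCLW}. The gauge is finite and Lipschitz on all of $\R^n$, and a weak membership answer translates directly into a bound on its value. Table~\ref{tab:compare} shows what these changes replace. Beyond elementary convexity and probability, we use only the two textbook quantum facts stated in Section~\ref{sec:prelim}.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
Step & In~\cite{AGGW} & Here\\ \hline
Linear approximation & Lemmas 10, 11, 16, 17 & Lemma~\ref{lem:mean}\\
Quantum subgradient computation & Lemmas 14, 18, Corollaries 15, 29 & Lemma~\ref{lem:quantum}\\
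From subgradients to separation & Lemmas 19, 20, 21, Theorem 23 & Lemma~\ref{lem:bisect}, Theorem~\ref{thm:main}
\end{tabular}
\caption{The statements that make up the two proofs. Both cover relational oracles, which need no separate treatment here.}
\label{tab:compare}
\end{table}

\paragraph{Related work.}
The proofs in~\cite{AGGW,CCLW} are the only earlier ones we know. The exposition in~\cite{Nannicini} follows~\cite{LSV,AGGW}, and the nonsmooth optimization algorithms of~\cite{AHF} use the subgradient lemma of~\cite{AGGW} as a subroutine.

Several of our ingredients are borrowed. The random center is due to Lee et al.~\cite{LSV}, who build on Bubeck and Eldan~\cite{BE} and bound the mean variation of the gradient through the Laplacian and a Poincar\'e inequality. The cancellation under translation in Lemma~\ref{lem:mean} appears, for coordinate directions, in~\cite[Lemma~11]{AGGW}. Comparing the state in Jordan's algorithm with a product state and then taking medians is the method of Gily\'en, Arunachalam, and Wiebe~\cite{GAW}, extended to relational oracles in~\cite[Appendix~A]{AGGW}. Computing the gauge and its subgradients from membership queries is known in classical algorithms, for example those of Mhammedi~\cite{Mhammedi} and of Liu, Peng, Stepin, and Tang~\cite{LPST}. Our contribution is to base the quantum analysis on the identity above, and to show that with the gauge this gives the whole theorem with no loss in any parameter.

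\section{Preliminaries}\label{sec:prelim}

We write $\nrm{\cdot}$ for the Euclidean norm and $B(x,t)$ for the closed ball of radius $t$ around~$x$. For $K\subseteq\R^n$ and $\eps\geq0$, put
\[
B(K,\eps):=\bigcup_{x\in K}B(x,\eps),\qquad B(K,-\eps):=\{x: B(x,\eps)\subseteq K\}.
\]

\begin{definition}[Subgradient]
A vector $g$ is a subgradient of $f\colon\R^n\to\R$ at $z$ if $f(y)\geq f(z)+\ip{g}{y-z}$ for every $y\in\R^n$.
\end{definition}

A convex $f\colon\R^n\to\R$ has a subgradient at every point. If $f$ is also $1$-Lipschitz, meaning $|f(y)-f(z)|\leq\nrm{y-z}$ for all $y,z$, then taking $y=z+g$ shows $\nrm{g}\leq1$.

We need two quantum facts. First, if two unit vectors are at distance $d$, then the probability of any measurement event differs between them by at most~$d$, since their trace distance is at most~$d$~\cite[Section~9.2]{NC}. The second is the standard guarantee for phase estimation.

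\begin{fact}[{\cite[Theorem~11]{BHMT}}]\label{fact:pe}
Let $N\geq8$ be a power of two and let $|\theta|\leq N/4$. Apply the inverse quantum Fourier transform to $N^{-1/2}\sum_{k=0}^{N-1}e^{2\pi ik\theta/N}\ket{k}$, measure, and represent the outcome modulo $N$ by $m\in[-N/2,N/2)$. Then $|m-\theta|\leq1$ with probability at least $8/\pi^2>0.8$.
\end{fact}

\subsection{Oracles}

Our oracles are those of~\cite{AGGW}.

\begin{definition}[Membership and separation oracles]
On input $x\in\R^n$, the answer ``in'' is valid if $x\in B(K,\eps)$, and the answer ``out'' is valid if $x\notin B(K,-\eps)$. The oracle $\MEM_{\eps,\rho}(K)$ gives a valid answer with probability at least $1-\rho$. So does $\SEP_{\eps,\rho}(K)$, but for this oracle a valid ``out'' must come with a unit vector $c$ such that $\ip{c}{y}\leq\ip{c}{x}+\eps$ for all $y\in B(K,-\eps)$.
\end{definition}

Quantum oracles may be \emph{relational}: such an oracle is a unitary of the form
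\begin{equation}\label{eq:oracle}
\ket{x,0,0}\mapsto\sum_v\alpha_{x,v}\ket{x,v,\psi_{x,v}},
\end{equation}
where the $\ket{\psi_{x,v}}$ are arbitrary unit vectors and $|\alpha_{x,v}|^2$ is the probability of the answer~$v$. An application of the inverse also counts as a query. Note that near the boundary of $K$, even $\MEM_{\eps,0}(K)$ may return a superposition of both answers.

\begin{definition}[Evaluator]
A $\delta$-evaluator for $f$ on a set $S$ is a unitary of the form~\eqref{eq:oracle} such that, for $x\in S$, every $v$ with $\alpha_{x,v}\neq0$ satisfies $|v-f(x)|\leq\delta$.
\end{definition}

We describe the algorithms with real numbers, and account for rounding after Theorem~\ref{thm:main}.

\section{Computing a subgradient near a given point}\label{sec:subgrad}

In this section $f\colon\R^n\to\R$ is convex and $1$-Lipschitz, and $p\in\R^n$ is given. The goal is to approximate a subgradient of $f$ at some point close to~$p$.

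\subsection{Linear approximation in mean}

The first lemma says that a tangent plane at a random point approximates $f$ well on average over a small symmetric set.

\begin{lemma}\label{lem:mean}
Let $a,s>0$, let $u$ be uniform in a finite set $G=-G\subseteq[-s,s]^n$, and define $D(z):=\E_u f(z+u)-f(z)$. For every $z$ and every subgradient $g$ of $f$ at $z$,
\begin{equation}\label{eq:identity}
\E_u\big|f(z+u)-f(z)-\ip{g}{u}\big|=D(z).
\end{equation}
Moreover, if $z$ is uniform in $p+[-a,a]^n$, then $\E_z D(z)\leq n^{3/2}s^2/(2a)$.
\end{lemma}

\begin{proof}
The expression inside the absolute value is nonnegative, and $\E u=0$. This gives~\eqref{eq:identity}.

Let $d_u(z):=f(z+u)-f(z)$. Since $u$ and $-u$ have the same distribution,
\[
2D(z)=\E_u\big[d_u(z)-d_u(z-u)\big].
\]
Fix $u$. The function $d_u$ takes values in $[-\sqrt n s,\sqrt n s]$. The total variation distance between the distributions of $z$ and $z-u$ is the probability that $z-u$ leaves the cube, which is at most $ns/(2a)$ by a union bound over the coordinates. Hence $\E_z[d_u(z)-d_u(z-u)]\leq2\sqrt n s\cdot ns/(2a)$. Averaging over $u$ finishes the proof.
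\end{proof}

\subsection{The quantum algorithm}

Next we run Jordan's algorithm around~$z$. Equation~\eqref{eq:identity} bounds the distance between the state it prepares and a product state that encodes an exact subgradient.

\begin{lemma}\label{lem:quantum}
Let $\beta>0$, $\gamma\in(0,1]$, $\rho\in(0,1/3]$, and $\delta:=\rho\beta\gamma^2/(12000n^3)$. Let $V$ be a $\delta$-evaluator for $f$ on $B(p,2\beta)$. With $\bO(\log(n/\rho))$ applications of $V$ and $V^\dagger$ we can compute a vector $\tilde g$ such that, with probability at least $1-\rho$,
\[
\nrm{\tilde g-g}\leq\gamma\quad\text{for a subgradient $g$ of $f$ at some $z\in B(p,\beta)$.}
\]
\end{lemma}

\begin{proof}
Let $N$ be the least power of two greater than $4\sqrt n/\gamma$, and set
\[
\lambda:=\frac1{12\delta}=\frac{1000n^3}{\rho\beta\gamma^2},\qquad
a:=\frac{\beta}{\sqrt n},\qquad
s:=\frac{\pi\sqrt n}{\lambda\gamma}\leq a.
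\]
Let $G$ be the symmetric grid of points $u$ with $u_j=s(2k_j+1-N)/N$, where $k\in\{0,\ldots,N-1\}^n$. Choose $z$ uniformly in $p+[-a,a]^n$. Then $z\in B(p,\beta)$ and $z+G\subseteq B(p,2\beta)$. By Lemma~\ref{lem:mean} and Markov's inequality,
\[
\Pr\Big[\lambda D(z)>\frac1{72}\Big]\leq72\lambda\,\frac{n^{3/2}s^2}{2a}=\frac{36\pi^2n^3}{\lambda\beta\gamma^2}<\frac\rho2 .
\]
From now on assume $\lambda D(z)\leq1/72$, and fix a subgradient $g$ at~$z$.

Label the grid point $z+u$ by $\ket{k_1}\cdots\ket{k_n}$. One run of the algorithm does the following.
\begin{enumerate}
\item Apply $V$ to the uniform superposition over the grid.
\item Multiply by the phase $e^{i\lambda v}$, where $v$ is the content of the answer register, and apply $V^\dagger$.
\item Apply the inverse Fourier transform to each register $\ket{k_j}$ and measure it, obtaining $m_j\in[-N/2,N/2)$. Report $\gamma m_j/\sqrt n$ as an estimate of~$g_j$.
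\end{enumerate}

After step~1 the state is a sum of orthogonal terms indexed by $(u,v)$. Consider the three states obtained by giving these terms the phases
\[
e^{i\lambda v},\qquad e^{i\lambda f(z+u)},\qquad e^{i\lambda(f(z)+\ip{g}{u})},
\]
respectively. The first two are at distance at most $\lambda\delta=1/12$. By~\eqref{eq:identity} and the inequality $|e^{it}-1|^2\leq2|t|$, the last two are at distance at most $\sqrt{2\lambda D(z)}\leq1/6$. The third phase does not depend on $v$, so on the third state $V^\dagger$ resets the answer and work registers exactly. Up to a global phase, it leaves
\[
\bigotimes_{j=1}^n\frac1{\sqrt N}\sum_{k_j=0}^{N-1}e^{2\pi ik_j\theta_j/N}\ket{k_j},
\qquad\text{where }\theta_j:=\frac{\lambda sg_j}{\pi}=\frac{\sqrt n\,g_j}{\gamma}.
\]
The actual state after step~2 is within $1/12+1/6=1/4$ of this one, and $|\theta_j|\leq N/4$. By Fact~\ref{fact:pe}, for each $j$ the estimate is within $\gamma/\sqrt n$ of $g_j$ with probability at least $0.8-0.25=0.55$.

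Let $T$ be the least odd integer above $200\ln(2n/\rho)$. Perform $T$ independent runs with the same~$z$, and let $\tilde g_j$ be the median estimate of~$g_j$. By Hoeffding's inequality, $|\tilde g_j-g_j|>\gamma/\sqrt n$ has probability at most $e^{-T/200}\leq\rho/(2n)$. A union bound over $j$ and the bad event for $z$ completes the proof.
\end{proof}

\section{Separation using membership queries}\label{sec:sep}

Let $K$ be convex with $B(0,r)\subseteq K\subseteq B(0,R)$. We divide all lengths by $r$, which does not affect the statement of Theorem~\ref{thm:main}, and so work with $r=1$. The \emph{gauge} of $K$ is
\[
f(y):=\inf\{t>0: y/t\in K\}.
\]
It satisfies $f(ty)=tf(y)$ for $t\geq0$. It is subadditive, since $y/t,\,y'/t'\in K$ implies $(y+y')/(t+t')\in K$. The two balls give $\nrm{y}/R\leq f(y)\leq\nrm{y}$. Hence $f$ is convex and $1$-Lipschitz. Since $f\leq1$ on $K$ and $f\geq1$ outside $K$, the answer of $\MEM_{\eps,0}(K)$ at $y$ tells us the following:
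\begin{equation}\label{eq:answers}
\text{``in''}\ \Longrightarrow\ f(y)\leq1+\eps,\qquad\qquad
\text{``out''}\ \Longrightarrow\ f(y)\geq1-\eps.
\end{equation}
This is all that binary search needs in order to locate the boundary along a ray.

\begin{lemma}\label{lem:bisect}
Let $\eps\in(0,1)$. Given $y\neq0$, with $\lceil\log_2(R/\eps)\rceil$ queries to $\MEM_{\eps,0}(K)$ we can find a positive multiple $q$ of $y$ such that $\nrm{q}\leq R$ and $|f(q)-1|\leq2\eps$.
\end{lemma}

\begin{proof}
Bisect the segment from $0$ to $Ry/\nrm{y}$, moving its inner end to the midpoint on the answer ``in'', and its outer end on ``out''. We have $f\leq1+\eps$ at the inner end and $f\geq1-\eps$ at the outer end: this holds initially and is preserved by~\eqref{eq:answers}. After the last query the ends are within $\eps$ of each other, so the outer end is a suitable~$q$.
\end{proof}

We can now prove the main result. Theorem~23 of~\cite{AGGW} is the same statement with $(58n)^{-9/2}$ in place of $(400n)^{-3}$. Since $400^3=6.4\cdot10^7<58^{9/2}$, it follows from the version below for every $n\geq1$.

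\begin{theorem}\label{thm:main}
Suppose $K\subseteq\R^n$ is convex, $B(0,r)\subseteq K\subseteq B(0,R)$, $\eta\in(0,R]$, $\rho\in(0,1/3]$, and
\[
\eps\leq\eta\,(400n)^{-3}\Big(\frac rR\Big)^{3}\Big(\frac\eta R\Big)^{2}\rho .
\]
Then $\bO\big(\log(\frac n\rho)\log(\frac n\rho\frac R\eta\frac Rr)\big)$ quantum queries to $\MEM_{\eps,0}(K)$ and its inverse suffice to implement $\SEP_{\eta,\rho}(K)$.
\end{theorem}

\begin{proof}
Take $r=1$, $\beta:=\eta/(10R)\leq1/10$, and $\gamma:=\beta/R$, and let $\delta$ be as in Lemma~\ref{lem:quantum}. A valid answer stays valid when $\eps$ increases, so we may assume that $\eps$ equals its upper bound, which is $\rho\beta\gamma^2/(64000n^3)$. Then $\eps\leq\beta/4$ and $5\eps\leq\delta$.

Query the input point $x$ and report the answer, which is valid because $\eps\leq\eta$. If it is ``out'', then $f(x)\geq1-\eps$, so $x\neq0$, and we must still find the vector~$c$. Apply Lemma~\ref{lem:bisect} to $x$, and let $p$ be the shorter of $x$ and the resulting point. Then
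\[
\nrm{p}\leq R,\qquad|f(p)-1|\leq2\eps,\qquad x=tp\ \text{ for some }t\geq1.
\]

For $y\in B(p,2\beta)$ we have $3/4\leq f(y)\leq5/4$. Apply Lemma~\ref{lem:bisect} to $y$ and output $v:=\nrm{y}/\nrm{q}=f(y)/f(q)$. For every sequence of valid answers,
\[
|v-f(y)|\leq\frac54\cdot\frac{2\eps}{1-2\eps}\leq3\eps .
\]
Running this procedure coherently, with fresh registers for each query, therefore gives a $\delta$-evaluator for $f$ on $B(p,2\beta)$. Use it in Lemma~\ref{lem:quantum}. The total number of membership queries is $\bO(\log(n/\rho)\log(R/\eps))$, which is the claimed bound.

With probability at least $1-\rho$ we obtain $\tilde g$ within $\gamma$ of a subgradient $g$ at some $z\in B(p,\beta)$. Note that $f(z)\geq1-2\eps-\beta$. For all $y\in K$,
\begin{align}
\ip{\tilde g}{y-p}&=\ip{g}{y-z}+\ip{g}{z-p}+\ip{\tilde g-g}{y-p}\nonumber\\
&\leq f(y)-f(z)+\beta+2R\gamma\nonumber\\
&\leq f(y)-1+5\beta.\label{eq:sep}
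\end{align}
Taking $y=0$ gives $\ip{\tilde g}{p}\geq1/2$. Hence $\nrm{\tilde g}\geq1/(2R)$ and $\ip{\tilde g}{x}\geq\ip{\tilde g}{p}$. Since $f\leq1$ on $K$, Equation~\eqref{eq:sep} now gives
\[
\ip{\tilde g}{y-x}\leq\ip{\tilde g}{y-p}\leq5\beta=\frac{\eta}{2R}\leq\eta\nrm{\tilde g}\qquad\text{for all }y\in K.
\]
So $c:=\tilde g/\nrm{\tilde g}$ is a valid output. Deferring the measurements puts the algorithm in the form~\eqref{eq:oracle}.
\end{proof}

\paragraph{Remark.}
The constants leave room for rounding to logarithmically many bits per coordinate, as the model of~\cite{AGGW} requires. If each midpoint is rounded by at most $\eps/2$ before it is queried, then~\eqref{eq:answers} holds with $3\eps/2$, and one more bisection step restores Lemma~\ref{lem:bisect}. Since $5\eps\leq\delta$, both the argument $z+u$ of the evaluator and its output $v$ may be rounded by~$\eps$. In particular, the algorithm only reads the leading bits of $z$, while the analysis refers to the exact~$z$. Finally, Equation~\eqref{eq:sep} has slack $\beta/2$, which covers a further error of $\gamma/4$ in~$\tilde g$.

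\section{Discussion and future work}

The proof shows where each loss in the parameters arises, and this suggests two questions.
\begin{itemize}
\item The tolerated error $\eps$ is cubic in $\eta$. One factor comes from the size $\beta$ of the random shift, and two come from the accuracy $\gamma$ of the subgradient. Can an algorithm with $\tO(1)$ queries achieve a smaller exponent?
\item The factor $\log(n/\rho)$ in the query bound is spent entirely on medians. Can it be removed without asking for a more precise membership oracle?
\end{itemize}

\begin{thebibliography}{99}
\small

\bibitem{AGGW} J.~van Apeldoorn, A.~Gily\'en, S.~Gribling, and R.~de~Wolf. Convex optimization using quantum oracles. \emph{Quantum} 4:220, 2020. arXiv:1809.00643.

\bibitem{ACF} B.~Augustino, S.~Chakrabarti, E.~Fontana, D.~Herman, J.~L.~Kim, G.~Ozgul, and N.~Voronova. Near-optimal quantum lower bounds for convex optimization via Fourier rank. arXiv:2609.09035, 2026.

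\bibitem{AHF} B.~Augustino, D.~Herman, E.~Fontana, J.~L.~Kim, J.~Watkins, S.~Chakrabarti, and M.~Pistoia. Fast convex optimization with quantum gradient methods. arXiv:2503.17356, 2025.

\bibitem{BHMT} G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp. Quantum amplitude amplification and estimation. \emph{Contemporary Mathematics} 305:53--74, 2002. arXiv:quant-ph/0005055.

\bibitem{BE} S.~Bubeck and R.~Eldan. Multi-scale exploration of convex functions and bandit convex optimization. arXiv:1507.06580, 2015.

\bibitem{CCLW} S.~Chakrabarti, A.~M.~Childs, T.~Li, and X.~Wu. Quantum algorithms and lower bounds for convex optimization. \emph{Quantum} 4:221, 2020. arXiv:1809.01731.

\bibitem{Childs} A.~M.~Childs. Quantum lower bounds for convex optimization and real matrix-vector query problems. arXiv:2609.05679, 2026.

\bibitem{GAW} A.~Gily\'en, S.~Arunachalam, and N.~Wiebe. Optimizing quantum optimization algorithms via faster quantum gradient computation. In \emph{SODA}, 2019. arXiv:1711.00465.

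\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{Jordan} S.~P.~Jordan. Fast quantum algorithm for numerical gradient estimation. \emph{Physical Review Letters} 95:050501, 2005. arXiv:quant-ph/0405146.

\bibitem{LSV} Y.~T.~Lee, A.~Sidford, and S.~S.~Vempala. Efficient convex optimization with membership oracles. In \emph{COLT}, 2018. arXiv:1706.07357.

\bibitem{LSW} Y.~T.~Lee, A.~Sidford, and S.~C.~Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. In \emph{FOCS}, 2015.

\bibitem{LPST} Y.~P.~Liu, R.~Peng, A.~Stepin, and C.~Tang. Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706, 2026.

\bibitem{Mhammedi} Z.~Mhammedi. Efficient projection-free online convex optimization with membership oracle. arXiv:2111.05818, 2021.

\bibitem{Nannicini} G.~Nannicini. Quantum algorithms for optimizers. arXiv:2408.07086, 2024.

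\bibitem{NC} M.~A.~Nielsen and I.~L.~Chuang. \emph{Quantum Computation and Quantum Information}. Cambridge University Press, 2000.

\bibitem{Vempala} S.~S.~Vempala. A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model. arXiv:2609.30215, 2026.

\end{thebibliography}
\end{document}
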